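# The Gap Between the Cramer-Rao Lower Bound and the Minimax Error in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a phase retrievable frame in $\mathbb C^n$ we compare two numbers. One is the minimax mean squared error over unit-norm signals when an oracle supplies the global phase. The other is the largest value, over the same signals, of the Cramer-Rao lower bound (CRLB), taken as the trace of the pseudoinverse of the Fisher Information Matrix. For additive white Gaussian noise on the intensities, we prove that the supremum of their ratio over all frames and noise levels has exact order $n$. Least squares always comes within a factor $O(n)$ of the largest CRLB. Conversely, for large $n$ we construct polynomially conditioned frames of $O(n)$ vectors whose CRLB is $O(1/n)$ at every unit-norm signal, although no estimator has a worst-case error appreciably below that of the zero estimator. When the Gaussian noise is added before the modulus is taken, the ratio is unbounded in every dimension $n\ge2$.**

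## I. Introduction

In phase retrieval a signal is estimated from noisy magnitudes of its frame coefficients. The usual statistical benchmark is the Cramer-Rao lower bound (CRLB). Balan and Bekkerman [3] worked out the form this bound takes once the unobservable global phase is accounted for. They also showed, under regularity assumptions, that the Fisher Information Matrix (FIM) has the largest possible rank at every nonzero signal exactly when the magnitudes determine the signal up to phase. Thus a local quantity, inspected at every point, settles a global question.

This paper asks whether that principle is also quantitative. If the CRLB is small at *every* signal, must a good estimator exist? We determine how small it has to be, up to a constant factor.

Let $\mathcal F=\{f_1,\dots,f_m\}$ be a frame for $\mathbb C^n$, $n\ge2$, and put
$$\beta(x)=(|\langle x,f_k\rangle|^2)_{k\le m},\qquad d(x,x')=\min_{t\in\mathbb R}\|x-e^{it}x'\| .$$
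The frame is *phase retrievable* if $\beta(x)=\beta(x')$ implies $d(x,x')=0$. We study the two noise models reviewed in [3]. The additive white Gaussian noise (AWGN) model is
$$y_k=|\langle x,f_k\rangle|^2+\nu_k,\tag{1.1}$$
with independent $\nu_k\sim N(0,\sigma^2)$. The non-AWGN model is
$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\tag{1.2}$$
with independent circular complex Gaussians $\mu_k$ of variance $\rho^2$.

### A. The Two Benchmarks

Let $\mathbb I(x)$ be the $2n\times2n$ FIM and $\mathbb I(x)^\dagger$ its pseudoinverse. For a phase retrievable frame and a given noise level, define
$$\mathrm{CR}(\mathcal F)=\sup_{\|x\|=1}\operatorname{tr}\mathbb I(x)^\dagger,\qquad
\mathcal E(\mathcal F)=\inf_o\sup_{\|x\|=1}\mathbb E\,d(x,o(y))^2 .$$
The infimum runs over all measurable estimators, with no restriction on bias or computation. The loss $d^2$ is the error left after an oracle has chosen the best global phase, as in Setup II of [3]. The zero estimator shows that $\mathcal E\le1$.

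### B. The Gap

Let
$$\Gamma_n=\sup\ \mathcal E(\mathcal F)/\mathrm{CR}(\mathcal F),$$
where the supremum is over all phase retrievable frames for $\mathbb C^n$ and all noise levels.

In general nonlinear problems such a ratio is unbounded, because distant parameters can be confused without affecting the Fisher information. This is the threshold effect [19]. In phase retrieval there is reason to hope for more. Every difference $\beta(x)-\beta(x')$ is a derivative of $\beta$ at the midpoint, so in model (1.1) every confusable pair creates a small Fisher eigenvalue somewhere.

In familiar examples, many confusable signals also create many small eigenvalues. For instance, the modulus of the one-dimensional Fourier transform leaves up to $2^{n-1}$ ambiguities, and its FIM has a kernel of dimension at least $n$ at conjugate-symmetric signals. If this behavior were general, the largest CRLB would be a reliable criterion for designing frames.

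We prove that it is not general. Exponentially many signals can be confusable while no point has more than eight small nonzero Fisher eigenvalues. As a result, $\Gamma_n$ has order $n$ in model (1.1). We also prove that $\Gamma_n=\infty$ in model (1.2).

## II. Existing Results

### A. Notations

Scalar products are linear in the first argument, and $[p]=\{1,\dots,p\}$. For a complex linear functional $\ell$, the derivative of $|\ell|^2$ at $z$ in the direction $v$ is
$$D_\ell(z,v)=2\operatorname{Re}\big(\ell(z)\overline{\ell(v)}\big).$$
We identify a vector $f$ with the functional $\langle\cdot,f\rangle$. Then $D_f(z,v)=\langle(zv^*+vz^*)f,f\rangle$. The direction $v$ is orthogonal to $iz$ in $\mathbb R^{2n}$ exactly when $\langle z,v\rangle$ is real. In that case
$$\|zv^*+vz^*\|_F^2\ge2\|z\|^2\|v\|^2.\tag{2.1}$$
We write $\mathbb I_z(v)$ for the quadratic form of $\mathbb I(z)$, which vanishes at $v=iz$, and set
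$$\lambda_*=\inf\{\mathbb I_z(v):\ \|z\|=\|v\|=1,\ \langle z,v\rangle\in\mathbb R\}.$$
When $\lambda_*>0$ we have $1/\lambda_*\le\mathrm{CR}\le(2n-1)/\lambda_*$.

### B. Existing FIM and Minimax Results

For model (1.1) the FIM was computed in [5], [1]:
$$\mathbb I_z(v)=\sigma^{-2}\sum_kD_{f_k}(z,v)^2.\tag{2.2}$$
In this model the frame is phase retrievable if and only if $\lambda_*>0$, and $\lambda_*$ controls the lower Lipschitz bound of $\beta$ [1], [4], [5]. The FIM for (1.2) was computed in [2].

The pseudoinverse $\mathbb I^\dagger$ was proposed as a benchmark in [14]. In Setup I of [3] the phase is fixed by requiring $\langle x,z_0\rangle>0$ for a unit reference $z_0$. The CRLB is then $L^T\mathbb I(x)^\dagger L$, for an explicit oblique projection $L$ satisfying
$$\|L\|\le1+\|x\|/\langle x,z_0\rangle .\tag{2.3}$$
This bound equals $\mathbb I(x)^\dagger$ when $z_0=x$.

Minimax rates have been studied for Gaussian and subgaussian random frames [6], [13]. Uniform bounds on the Fisher information of projective designs, with applications to phase retrieval, appear in [18]. We know of no earlier determination of the gap over arbitrary frames.

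Besides standard inequalities from probability and information theory, we use two published results.

*Fact 2.1* ([7], Section 5): There are absolute constants $C_0\in\mathbb N$ and $c_0>0$ with the following property. For large $n$, let $g_1,\dots,g_{m_0}$ be independent standard Gaussian vectors in $\mathbb C^n$, where $m_0=C_0n$. With probability at least $3/4$,
$$\frac1{m_0}\sum_k|\langle Hg_k,g_k\rangle|\ge\sqrt{c_0}\,\|H\|_F$$
for all Hermitian $H$ of rank at most two.

*Fact 2.2* (Warren [17]): A list of $R\ge k$ real polynomials of degree at most two in $k$ variables realizes at most $(8eR/k)^k$ sign patterns in $\{\pm1\}^R$.

## III. Main Results

The first result holds for every phase retrievable frame and every noise level. It is assembled from standard tools. Its constant depends neither on $m$ nor on the conditioning of the frame.

**Proposition 3.1:** There is an absolute constant $C$ such that the following holds in model (1.1). If $\mathcal F$ is phase retrievable and $\hat x$ minimizes $\|y-\beta(\cdot)\|$ over $\mathbb C^n$, then for every $x\ne0$,
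$$\mathbb E\,d(x,\hat x)^2\le\frac{Cn}{\lambda_*\|x\|^2}.$$
In particular, $\mathcal E(\mathcal F)\le Cn\,\mathrm{CR}(\mathcal F)$.

This bound treats every direction as if it were the worst one. Our main theorem shows that this cannot be avoided, even when the number of bad directions is bounded at every point.

**Theorem 3.2:** Fix $0<\varepsilon<1$ and $A\ge2$. There is $C=C(\varepsilon,A)$ such that for every $n\ge C$ there is a phase retrievable frame for $\mathbb C^n$, with at most $(C_0+14)n$ vectors, that has the following properties in model (1.1) with $\sigma=1$.

1) For every unit vector $x$, the $2n-1$ nonzero eigenvalues of $\mathbb I(x)$ lie in $[n/C,\,n^C]$, and at most eight of them are smaller than $n^A$. Moreover,
$$\mathrm{CR}(\mathcal F)\le C/n .$$

2) Even with the phase oracle,
$$\mathcal E(\mathcal F)\ge1-\varepsilon .$$

3) There is a unit reference $z_0$ for which the same occurs in Setup I. On the set of unit vectors with $\langle x,z_0\rangle\ge\sqrt\varepsilon/20$, we have $\operatorname{tr}(L^T\mathbb I(x)^\dagger L)\le C/n$ everywhere, and every estimator has worst-case mean squared error at least $1-\varepsilon$.

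**Corollary 3.3:** In model (1.1) there are absolute constants $c,C>0$ such that $cn\le\Gamma_n\le Cn$ for all $n\ge2$.

The corollary follows from the two results above for large $n$. The finitely many remaining dimensions only affect $c$, since $\Gamma_n>0$. Thus a CRLB that is uniformly $o(1/n)$ guarantees consistent estimation, whereas a CRLB that is uniformly $O(1/n)$ is compatible with an almost trivial error.

In the second noise model the CRLB gives no guarantee of this kind.

**Theorem 3.4:** Consider model (1.2). For every $n\ge2$ and $0<\varepsilon<1$ there are a phase retrievable frame of unit vectors in $\mathbb C^n$ and a noise level $\rho>0$ such that
$$\mathrm{CR}(\mathcal F)\le\varepsilon,\qquad \mathcal E(\mathcal F)\ge(1-\varepsilon)/2 .$$
Hence $\Gamma_n=\infty$ in this model.

## IV. Proofs of the Main Results

### A. Proof of Proposition 3.1

Given $x'$, choose its phase so that $\langle x,x'\rangle\ge0$, and put $z=(x+x')/2$, $v=x-x'$. Then $\langle z,v\rangle$ is real, $\|z\|\ge\|x\|/2$, and $\beta(x)-\beta(x')=(D_{f_k}(z,v))_k$. By (2.2),
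$$\|\beta(x)-\beta(x')\|^2\ge\tfrac14\sigma^2\lambda_*\|x\|^2d(x,x')^2 .\tag{4.1}$$

Fix $x$. Let $\mathcal U\subset\mathbb R^m$ consist of the nonzero vectors $\beta(x')-\beta(x)$, each normalized to unit length. A minimizer $\hat x$ exists because $\beta$ is proper. Expanding $\|y-\beta(\hat x)\|^2\le\|\nu\|^2$ gives
$$\|\beta(\hat x)-\beta(x)\|\le2\sup_{u\in\mathcal U}|\langle\nu,u\rangle| .\tag{4.2}$$

We bound the packing numbers of $\mathcal U$ by Dudley's random separation argument [9]. Let $u_1,\dots,u_M\in\mathcal U$ have mutual distances at least $\eta\in(0,1]$, and suppose $\log M\ge n$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Put $R=\lceil2\pi\eta^{-1}\log M\rceil\ge 2n$. By a union bound there are $h_1,\dots,h_R\in\mathbb R^m$ that give the $u_j$ distinct sign patterns, with no zero entries.

These are sign patterns of the quadratic polynomials $x'\mapsto\langle h_l,\beta(x')-\beta(x)\rangle$ in $2n$ real variables. Fact 2.2 gives $M\le(4eR/n)^{2n}$. Thus $w=n^{-1}\log M$ satisfies $w\le2\log(32e\,w/\eta)$, and so
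$$\log M\le Cn\log(2/\eta).$$
This also holds if $\log M<n$. Dudley's entropy integral and Gaussian concentration [16] now give $\mathbb E\sup_{u\in\mathcal U}\langle\nu,u\rangle^2\le C\sigma^2n$. Together with (4.1) and (4.2), this proves the proposition. ∎

### B. Proof of Theorem 3.2

The frame has two parts. The *strong* vectors give identical intensities on an exponentially large set of signals, yet at every point they determine all but eight directions to first order. The *weak* vectors supply Fisher information $cn$ in the remaining directions. For small $c$, this is too little to tell the signals apart.

**Step 1: Two combinatorial ingredients.** The first is a real version of Gallager's low-density parity-check codes [10]. The use of expansion follows [15], and its use to spread the mass of real vectors follows [11], [12].

*Lemma 4.1:* For each $\gamma>0$ there are an even integer $b_0$ and constants $\delta,K>0$ with the following property. For every positive multiple $p$ of $b_0$ there is a subspace $W\subset\mathbb C^p$ such that:

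(i) $W$ contains at least $2^pe^{-\gamma p}$ vectors of $\{\pm1\}^p$;

(ii) every $w\in W$ has more than $\delta p$ coordinates of modulus at least $p^{-K}\|w\|$.

*Proof:* Choose an even $b_0$ with $5\log(b_0+1)\le\gamma b_0$, and put $\delta=1/(1400b_0^2)$. Take five independent uniformly random partitions of $[p]$ into blocks of size $b_0$.

Fix a set $Y$ of size $k$, where $1\le k\le\delta p$. In each partition, reveal the blocks of the elements of $Y$ one element at a time. Call a step a *repeat* if its block has already been met. Each of the $5k$ steps is a repeat with conditional probability at most $2kb_0/p$. The probability that some $Y$ of size $k$ has at least $2k$ repeats is therefore at most
$$(ep/k)^k\,2^{5k}\,(2kb_0/p)^{2k}=(128e\,b_0^2k/p)^k\le4^{-k}.$$
These bounds sum to less than one, so we can fix partitions for which this never happens. A block containing $j\ge2$ elements of $Y$ accounts for $j-1\ge j/2$ repeats. Hence at least $5k-4k=k$ blocks meet $Y$ exactly once.

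For each of the $5p/b_0$ blocks $B$, impose an equation $\sum_{a\in B}\pm w_a=0$, with independent random signs. A fixed sign vector satisfies each equation with probability $2^{-b_0}\binom{b_0}{b_0/2}\ge1/(b_0+1)$. So for some choice of signs the solution space $W$ satisfies (i).

Let $w\in W$, and let $w^*_k$ be the $k$-th largest modulus of its coordinates. For $k\le\delta p$, let $Y$ index the $k$ largest coordinates. A block that meets $Y$ exactly once contains a coordinate outside $Y$ of modulus at least $w_k^*/b_0$. Each index lies in five blocks, so
$$w^*_{k+\lceil k/5\rceil}\ge w_k^*/b_0 .$$
Start from $w_1^*\ge\|w\|/\sqrt p$. After at most $\log_{6/5}p$ steps the index exceeds $\delta p$. This gives (ii) with $K=\frac12+\log_{6/5}b_0$. ∎

*Lemma 4.2:* Let $0<\alpha<1$ and $N\ge3p/\alpha^3$. There is a list $\mathcal T$ of $N$ triples in $[p]^3$ with the following property. Given $X\subset[p]$ with $|X|\ge\alpha p$, form the graph $G_X$ on $[p]$ that joins $b$ and $c$ whenever $(a,b,c)\in\mathcal T$ for some $a\in X$. Then every $U\subset[p]$ has a subset $U'$, possibly empty, that induces a connected subgraph of $G_X$ and satisfies $|U\setminus U'|<3\alpha p$.

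*Proof:* Choose the triples independently and uniformly. Since $8^pe^{-\alpha^3N}<1$, some list meets every product of three sets of size at least $\alpha p$. For this list, $G_X$ has an edge between any two disjoint sets of size at least $\alpha p$.

If the subgraph induced on $U$ has a component of size at least $\alpha p$, take it as $U'$. Fewer than $\alpha p$ vertices remain. Otherwise $|U|<3\alpha p$, and we take $U'=\emptyset$. Indeed, if $|U|\ge3\alpha p$, some union of components would have size in $[\alpha p,2\alpha p)$, and an edge would join it to the rest of $U$. ∎

**Step 2: The signal space and the hard signals.** Apply Lemma 4.1 with $\gamma=\varepsilon/100$, and put $\alpha=\delta/12$. Let $p$ be the largest multiple of $b_0$ with $(1+3\alpha^{-3})p\le n$. From now on $n$ is large, and $C$ denotes constants depending only on $\varepsilon$ and $A$. In particular $p\ge n/C$.

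Take $\mathcal T$ from Lemma 4.2 with $N=n-\dim W$. The signal space is
$$\mathcal H=W\oplus\mathbb C^{\mathcal T},\qquad\dim\mathcal H=n .$$
A vector $x\in\mathcal H$ has coordinates $x_a$ for $a\in[p]$, and one coordinate $x_T$ for each entry $T$ of the list. Let $Px$ denote its component in $W$. With $\omega=n^{-A}$, define two Hilbert norms:
$$|x|^2=\sum_a|x_a|^2+\sum_T|x_T|^2,\qquad\|x\|^2=\sum_a|x_a|^2+\omega^2\sum_T|x_T|^2 .$$
Then $\omega|x|\le\|x\|\le|x|$. We identify $(\mathcal H,\|\cdot\|)$ isometrically with $\mathbb C^n$, and we specify frame vectors as linear functionals on $\mathcal H$. The norm $|\cdot|$ is auxiliary.

Put $k_0=\lceil\gamma p\rceil$. By Lemma 4.1(i) and the pigeonhole principle, there is a set $S\subset W\cap\{\pm1\}^p$ whose elements agree in their first $k_0$ coordinates, with
$$|S|\ge2^pe^{-2\gamma p}.\tag{4.3}$$
Extend $s\in S$ to $\tilde s\in\mathcal H$ by setting $\tilde s_T=s_as_bs_c$ for $T=(a,b,c)$. The number $r=\|\tilde s\|$ does not depend on $s$, and $p\le r^2\le p+1$. The hard signals are the unit vectors $x^s=\tilde s/r$. They satisfy $|x^s|^2\le2n/p$.

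**Step 3: The strong functionals.** For $T=(a,b,c)\in\mathcal T$, let $\ell_1,\ell_2,\ell_3,\ell_4$ be the coordinate functionals $x_a,x_b,x_c,x_T$. Associate with $T$ the fourteen functionals
$$\ell_j,\qquad\ell_j+i\ell_k\quad(j<k),\qquad\ell_1+\ell_2+\ell_3+\ell_4-2\ell_j .\tag{4.4}$$
At $\tilde s$ the four coordinates are signs whose product is $1$. The three types in (4.4) therefore have moduli $1$, $\sqrt2$ and $2$ at $\tilde s$, for every $s\in S$. (The last of these identities is the one behind the CHSH inequality [8].)

Let $h(z,v)$ be the maximum of $|D_\ell(z,v)|$ over all $14N$ functionals (4.4). Put
$$t=\frac{\omega^3}{12p^{3K+1}},\qquad\tau=t^3 .$$
The next lemma is the core of the construction.

*Lemma 4.3:* Let $|z|=1$ and $|Pz|\ge\omega$. There is a real subspace $V_z\subset\mathcal H$, of real codimension at most eight, such that
$$|Pv|^2\le\omega^2|v|^2+\tau^{-2}h(z,v)^2\qquad\text{for all }v\in V_z.\tag{4.5}$$

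*Proof:* By Lemma 4.1(ii), the set $X=\{a:|z_a|\ge\omega p^{-K}\}$ has more than $\delta p$ elements. Split $[p]$ into four classes. The class $U_0$ consists of the indices $b$ with $|z_b|\le t$. The other indices go to $U_1,U_2,U_3$, according to which third of $[0,\pi)$ contains $\arg z_b$ modulo $\pi$.

Lemma 4.2 gives connected subsets $U_j'\subset U_j$ in $G_X$. Together they omit fewer than $12\alpha p=\delta p$ indices. Choose one root in each nonempty $U_j'$, and let $V_z$ consist of the vectors that vanish at the roots.

It suffices to prove that $|Pv|\le\omega$ whenever $v\in V_z$, $|v|=1$ and $h(z,v)\le\tau$. Fix such a $v$. For a triple $T=(a,b,c)$ in the list, define the Hermitian $4\times4$ matrix
$$H_{jk}=\ell_j(z)\overline{\ell_k(v)}+\ell_j(v)\overline{\ell_k(z)} .$$
If $\ell=\sum_jc_j\ell_j$, then $D_\ell(z,v)=\sum_{j,k}c_j\overline{c_k}H_{jk}$. The first two types in (4.4) give
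$$|H_{jj}|\le\tau,\qquad|\operatorname{Im}H_{jk}|\le3\tau/2 .\tag{4.6}$$
For the third type, the $c_j$ are signs whose product is $-1$, so
$$D_\ell=\operatorname{tr}H+2\operatorname{Re}\big[c_1c_2(H_{12}-H_{34})+c_1c_3(H_{13}-H_{24})+c_1c_4(H_{14}-H_{23})\big].$$
The functions $1,c_1c_2,c_1c_3,c_1c_4$ are orthogonal over the four sign patterns used. Hence each of the three differences has real part at most $\tau/2$ in absolute value. With (4.6), this gives
$$|H_{12}-H_{34}|\le4\tau,\qquad|H_{13}-H_{24}|\le4\tau .\tag{4.7}$$

*Edges inside $U_0$.* Suppose $a\in X$ and $b,c\in U_0$. All coordinates of $v$ have modulus at most one, and $|z_b|,|z_c|\le t$. So (4.7) implies
$$\big||z_a||v_b|-|z_T||v_c|\big|\le6t,\qquad\big||z_a||v_c|-|z_T||v_b|\big|\le6t .$$
Multiply the first expression by $|v_b|$, multiply the second by $|v_c|$, and subtract. The coordinate $z_T$ cancels, leaving
$$\big||v_b|^2-|v_c|^2\big|\le12t/|z_a|\le12tp^K/\omega .$$
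Sum along a path of length at most $p$ from the root. This gives $|v_b|^2\le12tp^{K+1}/\omega=\omega^2p^{-2K}$ for all $b\in U_0'$.

*Edges inside $U_j$, $j\ge1$.* Suppose $b,c\in U_j$. Put $q_b=v_b/z_b$ and $q_c=v_c/z_c$. Since $H_{22}=2|z_b|^2\operatorname{Re}q_b$, (4.6) gives $|\operatorname{Re}q_b|\le t/2$. Likewise $|\operatorname{Re}q_c|\le t/2$.

Next, $H_{23}=z_b\overline{z_c}\,(q_b+\overline{q_c})$. The number $u=z_b\overline{z_c}/|z_bz_c|$ satisfies $|\operatorname{Re}u|\ge1/2$, by the definition of the classes. By (4.6),
$$\big|\operatorname{Re}u\,\operatorname{Im}(q_b-q_c)+\operatorname{Im}u\,\operatorname{Re}(q_b+q_c)\big|\le3t/2 .$$
Thus $|\operatorname{Im}(q_b-q_c)|\le5t$ and $|q_b-q_c|\le6t$. Summing along a path from the root gives $|v_b|\le|q_b|\le6pt\le\omega p^{-K}$ for all $b\in U_j'$.

We have shown that fewer than $\delta p$ coordinates of $Pv$ exceed $\omega p^{-K}$ in modulus. Since $Pv\in W$, Lemma 4.1(ii) forces $|Pv|\le\omega$. ∎

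**Step 4: The frame.** Let $g_1,\dots,g_{m_0}$, with $m_0=C_0n$, be independent standard complex Gaussian functionals on $(\mathcal H,|\cdot|)$. For $z\neq 0$, let $Z_z$ be the real orthogonal complement of $iz$ with respect to $|\cdot|$. By Fact 2.1, (2.1) and the Cauchy-Schwarz inequality, with probability at least $3/4$,
$$\frac1{m_0}\sum_kD_{g_k}(z,v)^2\ge c_0|z|^2|v|^2\qquad\text{for all }z\ne0,\ v\in Z_z.\tag{4.8}$$
We have $\mathbb E|g_k(x)|^4=2|x|^4$. By Markov's inequality, the two bounds
$$\frac1{m_0|S|}\sum_k\sum_{s\in S}|g_k(x^s)|^4\le\frac{16n^2}{p^2},\qquad\sum_k|g_k|^2\le8m_0n\tag{4.9}$$
fail with probability at most $1/2$ and $1/8$, respectively. Fix a realization satisfying (4.8) and (4.9), and set
$$\kappa=\frac{\gamma p^3}{8n^2},\qquad\lambda=c_0\kappa,\qquad\Lambda=\frac{\lambda}{\omega^2\tau^2}.$$
Note that $\lambda\ge n/C$.

The frame $\mathcal F$ consists of the strong vectors $\Lambda^{1/4}\ell$, with $\ell$ as in (4.4), and the weak vectors $(\kappa/m_0)^{1/4}g_k$. It has at most $(C_0+14)n$ vectors, each of norm at most $n^C$. This gives the upper bound on the eigenvalues in claim 1.

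**Step 5: The Fisher information.** Let $\|x\|=1$ and $z=x/|x|$. Then $\|z\|\le1$ and $\mathbb I_x=\mathbb I_z/\|z\|^2$. By (2.2) and (4.8), every $v\in Z_z$ satisfies
$$\mathbb I_z(v)\ge\lambda|v|^2+\Lambda h(z,v)^2 .\tag{4.10}$$
Thus $\mathbb I_x(v)\ge\lambda\|v\|^2$ on a real subspace of dimension $2n-1$. By the Courant-Fischer theorem, $\mathbb I(x)$ has $2n-1$ eigenvalues that are at least $\lambda$. In particular $\lambda_*>0$, so $\mathcal F$ is phase retrievable.

If $|Pz|<\omega$, then $\|z\|^2\le2\omega^2$. In this case all $2n-1$ of these eigenvalues are at least $\lambda/(2\omega^2)$.

If $|Pz|\ge\omega$, then (4.5) and (4.10) give, for $v\in Z_z\cap V_z$,
$$\|v\|^2\le|Pv|^2+\omega^2|v|^2\le2\omega^2|v|^2+\tau^{-2}h(z,v)^2\le\frac{2\omega^2}{\lambda}\,\mathbb I_x(v).$$
In this case at least $2n-9$ eigenvalues are at least $\lambda/(2\omega^2)$.

For large $n$ we have $\lambda/(2\omega^2)\ge n^A$. In both cases, therefore,
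$$\operatorname{tr}\mathbb I(x)^\dagger\le8/\lambda+2n^{1-A}\le C/n .$$
This proves claim 1.

**Step 6: The estimation error.** Draw $s$ uniformly from $S$, and generate $y$ from $x^s$. The means of the strong measurements do not depend on $s$. Let $Q$ be the Gaussian law with identity covariance that has these means in the strong coordinates and mean zero in the weak coordinates.

Compare the joint law of $(s,y)$ with the product of the uniform law on $\{\pm1\}^p$ and $Q$. By (4.3) and (4.9), their relative entropy is at most
$$\log\frac{2^p}{|S|}+\frac\kappa2\cdot\frac{16n^2}{p^2}\le3\gamma p .\tag{4.11}$$

Let $s'$ be uniform on the whole cube, let $u\in\mathbb R^p$ have norm at most one, and let $G$ be an independent standard normal variable. Then
$$\mathbb E\,e^{\langle s',u\rangle^2/4}=\mathbb E\,e^{G\langle s',u\rangle/\sqrt2}\le\mathbb E\,e^{G^2/4}=\sqrt2 .$$
Splitting into real and imaginary parts and using convexity gives $\mathbb E\,e^{|\langle s',u\rangle|^2/4}\le\sqrt2$ for complex $u$ as well. The Donsker-Varadhan inequality and (4.11) now show that every measurable $u(y)$ in the unit ball of $\mathbb C^p$ satisfies
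$$\mathbb E|\langle s,u(y)\rangle|^2\le12\gamma p+2\log2 .\tag{4.12}$$

Let $o$ be any estimator. Put $\bar o=o/\|o\|$, and let $\bar o$ be a fixed unit vector when $o=0$. Then $d(x^s,o)^2\ge1-|\langle x^s,\bar o\rangle|^2$. The coordinates indexed by $\mathcal T$ contribute at most $\omega\sqrt N\le1$ to $|\langle\tilde s,\bar o\rangle|$. Applying (4.12) to $u=P\bar o$ gives, for large $n$,
$$\mathbb E|\langle x^s,\bar o\rangle|^2\le\frac2p\,(12\gamma p+2\log2+1)\le24\gamma+\frac5p\le\varepsilon .$$
The average error over the hard signals is therefore at least $1-\varepsilon$. This proves claim 2.

For claim 3, let $s_1,\dots,s_{k_0}$ be the coordinates common to all elements of $S$. The functional $x\mapsto\sum_{a\le k_0}s_ax_a$ has norm at most $\sqrt{k_0}$ and equals $k_0/r$ at every hard signal. Let $z_0$ be its normalized representing vector. Then
$$\langle x^s,z_0\rangle\ge\sqrt{k_0}/r\ge\sqrt\gamma/2=\sqrt\varepsilon/20 .$$
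So the set in claim 3 contains all the hard signals, and the error bound follows from $\|x-o\|\ge d(x,o)$. The bound on the CRLB follows from claim 1 and (2.3). ∎

*Remark 4.4 (equal norms and other noise laws):* Suppose the $y_k$ are independent, and $y_k$ has law $P_\theta$ with $\theta=|\langle x,f_k\rangle|^2$. Assume that this family is regular and that, for $\theta\in[0,1]$, its Fisher information is at least $1/B$ and $\mathrm{KL}(P_\theta\|P_0)\le B\theta^2$. Examples are $N(\theta,1)$ and the Poisson law of mean $1+\theta$. Then, for large $n$, the conclusions $\mathrm{CR}\le C/n$ and $\mathcal E\ge1-\varepsilon$ hold for an equal-norm frame of at most $n^C$ vectors, where $C$ also depends on $B$.

To see this, run the construction with $\kappa/(2B)$ in place of $\kappa$. Replace each of its $m$ vectors $f$ by $\lceil m\|f\|^4\rceil$ copies of $m^{-1/4}f/\|f\|$. The new FIM is at least $1/B$ times the old one. The strong intensities are still constant on the hard signals, and the bound (4.11) becomes $3\gamma p+B$. Steps 5 and 6 then apply.

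### C. Proof of Theorem 3.4

In model (1.2), a measurement with intensity $\theta$ has mean $\theta+\rho^2$ and variance $2\rho^2\theta+\rho^4$. By the scalar Cramer-Rao inequality, its Fisher information about $\theta$ is at least the reciprocal of this variance. Hence
$$\mathbb I_z(v)\ge\sum_k\frac{D_{f_k}(z,v)^2}{2\rho^2|\langle z,f_k\rangle|^2+\rho^4}.\tag{4.13}$$

Let $e_1,e_2$ be the first two basis vectors, and put $H_0=e_1e_1^*-e_2e_2^*$. Suppose a Hermitian $H$ satisfies $\langle Hf,f\rangle=0$ whenever $|\langle e_1,f\rangle|=|\langle e_2,f\rangle|$. Varying the phases of the entries of $f$ shows that $H$ is diagonal, and varying their moduli shows that $H\in\mathbb RH_0$. Since the space of Hermitian matrices has finite dimension, a finite set $\mathcal F_1$ of such unit vectors $f$ already forces $H\in\mathbb RH_0$.

For a large integer $M$, put $\rho=1/M$ and $\eta=\varepsilon\rho/\sqrt M$. Choose $\phi\in(0,\pi/4)$ with $\cos2\phi=\eta$, so that $0<\cos\phi-\sin\phi\le\eta$. Let $\mathcal F_2$ consist of the vectors
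$$g_k=\cos\phi\;e_1+e^{2\pi ik/M}\sin\phi\;e_2,\qquad1\le k\le M .$$
The frame consists of $\mathcal F_2$ and $R$ copies of $\mathcal F_1$. Write the right side of (4.13) accordingly as $RJ_1+J_2$. Both $J_1$ and $J_2$ are continuous on the compact set of pairs of unit vectors $(z,v)$ with $\langle z,v\rangle$ real.

Suppose $J_1(z,v)=0$. Then $zv^*+vz^*=cH_0$, and $|c|\ge1$ by (2.1). This matrix has rank two, so $z\in\operatorname{span}(e_1,e_2)$. Testing it on a unit vector of this plane orthogonal to $z$ gives $|z_1|=|z_2|=1/\sqrt2$. Consequently some $k$ satisfies
$$|\langle z,g_k\rangle|\le(\eta+\pi/M)/\sqrt2\le3\rho .$$
Also $D_{g_k}(z,v)=c\eta$. This single term gives
$$J_2(z,v)\ge\frac{\eta^2}{19\rho^4}=\frac{\varepsilon^2M}{19}.$$

It follows that $J_1$ is bounded away from zero on the compact set where $J_2\le\varepsilon^2M/20$. For large $R$ we therefore have $RJ_1+J_2\ge\varepsilon^2M/20$ everywhere. In particular the $D_{f_k}(z,v)$ never all vanish, so the frame is phase retrievable. Moreover $\mathrm{CR}\le40n/(\varepsilon^2M)$, which is at most $\varepsilon$ for large $M$.

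Now compare the signals $e_1$ and $e_2$. The measurements from $\mathcal F_1$ have the same law under both. Each measurement from $\mathcal F_2$ is distributed as $|\cos\phi+\mu_k|^2$ under $e_1$, and as $|\sin\phi+\mu_k|^2$ under $e_2$. By data processing, the relative entropy between the two laws of $y$ is at most $M\eta^2/\rho^2=\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$.

Finally, every vector $o$ satisfies $d(e_1,o)^2+d(e_2,o)^2\ge1$, because $d(e_1,e_2)=\sqrt2$. Integrating against the minimum of the two densities shows that the risks at $e_1$ and $e_2$ sum to at least $1-\varepsilon$. ∎

## V. Conclusion

The rank of the Fisher Information Matrix decides whether a frame is phase retrievable, but its size says much less about the error that can be achieved. With additive Gaussian noise, the minimax error on the unit sphere exceeds the largest CRLB by at most a factor of order $n$. This order is attained by polynomially conditioned frames of bounded redundancy, and the same frames exhibit the gap in the reference signal setup. With Gaussian noise added before the modulus, no factor depending only on the dimension suffices.

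Our frames are specially constructed, and the exponent in their condition number is large. We do not know the order of the gap under a prescribed bound on the condition number.
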